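# Necessary and Sufficient Conditions for Asymptotic Normality of the Minimum $S$-Divergence Estimator under the Basu–Lindsay Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Basu gave sufficient conditions for asymptotic normality of the minimum $S$-divergence estimator when the data and the model are smoothed by the same fixed kernel. We replace their square-root integrability and bounded density ratio assumptions by tail conditions that are sufficient for any kernel and any tuning parameters. These conditions are also necessary whenever the score has a dominant direction in the tails. For the normal model, which the earlier assumptions exclude, we find exactly which tuning parameters give asymptotic normality, both at the model and throughout a total variation neighbourhood of it. We also find the exact exponent of the slower worst-case rate. For Student models we obtain an explicit threshold, which shows that the earlier theorem needs an additional hypothesis in part of its range.

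## 1 Introduction

Minimum divergence estimators can combine robustness with high efficiency (Beran, 1977; Lindsay, 1994). The $S$-divergences of Ghosh et al. (2017) form a family indexed by $(\alpha,\lambda)$ that contains the power divergences and the density power divergences of Basu et al. (1998). In a continuous model most of them require a density estimate. Basu and Lindsay (1994) proposed smoothing the model with the kernel used for the data, so that the bandwidth can stay fixed.

Ghosh and Basu (2017, Theorem 2) state that the resulting *minimum $S^*$-divergence estimator* is consistent and asymptotically normal for a bounded kernel, under their assumptions (SB1)–(SB7). Assumption (SB5) is a square-root integrability condition. Assumption (SB7) says that $(g^*/f_\theta^*)^{A-1}$ is bounded for all $\theta$ near the target, where $g^*$ and $f_\theta^*$ are the smoothed true and model densities and $A=1+\lambda(1-\alpha)$. Unless $A=1$, this fails even for a correctly specified normal model with a Gaussian kernel.

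Similar assumptions are used for discrete models by Ghosh (2015) and by Roy et al. (2026). The latter paper extends the theory, including the Basu–Lindsay estimator with a bounded kernel, to generalized alpha-beta divergences. Sreekumar, Goldfeld and Kato (2022) prove related limit theorems for Gaussian-smoothed $f$-divergences. All these results give sufficient conditions. We know of no earlier necessary and sufficient condition for the estimator.

We prove three results.

1. Theorem 1 gives sufficient conditions for asymptotic normality for every real $A$, and shows that they are necessary under a sign condition on the score. The kernel may be unbounded, and the true distribution need not have a density. The central condition is of weak $L^{3/2}$ type.
2. In the normal model with Gaussian bandwidth $h$, put $\gamma=\{A\sigma^2+(1+\alpha)h^2\}/(\sigma^2+h^2)$. Asymptotic normality holds at the model if and only if $\gamma>0$. If also $A<1+\alpha$, the worst-case rate exponent under misspecification is exactly $\min(\gamma,1/2)$ (Theorem 2).
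3. In the Student $t_\nu$ model with $0<A<(1+\nu)(1+\alpha)$ and $A\ne1$, asymptotic normality holds if and only if $(1+\nu)(1+2\alpha)>\max(2,2A-1)$ (Theorem 3). This gives counterexamples to the earlier theorem with $A>3/2$.

Section 2 introduces the estimator and Section 3 contains the general theory. Sections 4 and 5 treat the two models, Section 6 draws the consequences for the tuning parameters, and Section 7 concludes.

## 2 The Smoothed Estimating Equation

Fix $\alpha\ge0$ and $\lambda\in\mathbb R$, and put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. The $S$-divergence is
$$
S(q,p)=\frac1A\int p^{1+\alpha}-\frac{1+\alpha}{AB}\int p^Bq^A+\frac1B\int q^{1+\alpha},\tag{1}
$$
with the integrand defined by continuity when $AB=0$.

Let $X,X_1,X_2,\dots$ be independent with law $G$ on a Euclidean space, and let $\{F_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ be the model. A kernel is a measurable function $W(x,y)$ that is a probability density in $x$ for each $y$. We write the smoothed densities $g_n^*$, $g^*$ and $f_\theta^*$ as
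$$
q_n(x)=\frac1n\sum_{i=1}^nW(x,X_i),\qquad q(x)=EW(x,X),\qquad p_\theta(x)=\int W(x,y)\,dF_\theta(y).
$$
Integrals in $x$ are over a fixed set that carries these densities and on which every $p_\theta$ is positive. Put
$$
u_\theta=\nabla\log p_\theta,\qquad w_\theta=p_\theta^Bu_\theta,\qquad \kappa(z)=\frac{z^A-1}{A},
$$
with $\kappa(z)=\log z$ if $A=0$. Differentiating $S(q_n,p_\theta)$ and dividing by $-(1+\alpha)$ gives the estimating equation
$$
\Psi_n(\theta):=\int\kappa(q_n/p_\theta)\,p_\theta^{1+\alpha}u_\theta=0.\tag{2}
$$
Define $\Psi$ in the same way with $q$ in place of $q_n$.

Our conditions concern the normalized kernel and its sample mean,
$$
L(x,y)=\frac{W(x,y)}{q(x)},\qquad z_n(x)=\frac1n\sum_{i=1}^nL(x,X_i).
$$
We set $L=1$ where $q(x)=0$, so that $EL(x,X)=1$. Almost surely,
$$
\Psi_n(\theta)-\Psi(\theta)=\int\kappa(z_n)\,q^Aw_\theta .\tag{3}
$$
Throughout, $c$ and $C$ are positive constants that may change from line to line.

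## 3 Asymptotic Distribution: Necessary and Sufficient Conditions

### 3.1 Assumptions

The first three assumptions give a consistent root. Let $U$ be a closed ball centred at $\theta^g$.

**(C1)** $\Psi$ is continuously differentiable on $U$, $\Psi(\theta^g)=0$, and $J=-\nabla\Psi(\theta^g)$ is nonsingular.

**(C2)** The map $\theta\mapsto w_\theta(x)$ is continuously differentiable on $U$, and $|w_\theta|+\|\nabla w_\theta\|\le\omega$ on $U$, where $\bar m(dx)=\omega(x)q(x)^A\,dx$ is a finite measure.

**(C3)** If $A>1$, then $E\{\int W(x,X)^A\omega(x)\,dx\}^{1/A}<\infty$. If $A\le0$, then $q>0$ and there is a function $0<\ell\le1$ with $\int|\kappa(\ell)|\,d\bar m<\infty$ such that, almost surely, $z_n\ge\ell$ everywhere for all large $n$. Nothing is required if $0<A\le1$.

Write $p,u,w$ for the values at $\theta^g$. Put $\xi=u/|u|$, with $0/0=0$, and define
$$
m(dx)=|w|\,q^A\,dx,\qquad \psi(y)=\int L(x,y)\xi(x)\,m(dx),\qquad \bar\psi(y)=\int L(x,y)\,m(dx),
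$$
$$
H(t)=(m\otimes G)\{L>t\},\qquad D_n(y)=\int\Big(\frac{L(x,y)}n\Big)^A1\{L(x,y)>n\}\,m(dx).
$$
The measure $m$ is finite and $E\psi(X)=\int\xi\,dm$. The tail conditions are as follows.

**(T1)** $E\bar\psi(X)^2<\infty$.

**(T2)** $t^{3/2}H(t)\to0$ as $t\to\infty$.

**(T3)** If $A>1$, then $nE\min\{1,\sqrt n\,D_n(X)\}\to0$.

**(T4)** If $A\le0$, then $\sqrt n\int|\kappa(z_n)|\,1\{z_n<1/2\}\,dm\to0$ in probability.

For $0<A<1$, which includes the Hellinger distance, only (T1) and (T2) are present. The next condition is used only for necessity. It prevents cancellation between different parts of the tail.

**(P)** There are a vector $v$ and a set $\mathcal K$ such that $L(x,y)$ is bounded uniformly over $x\in\mathcal K$ and all $y$, and $v^Tu\ge|u|$ outside $\mathcal K$.

For a bounded kernel and a continuous positive $q$, (P) holds whenever one component of the score is positive and dominates the others outside a compact set. In our examples this is the scale component.

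### 3.2 Preliminary Lemmas

We use three standard facts.

- Averages of i.i.d. elements of a separable Banach space with integrable norm converge almost surely to their mean (Ledoux and Talagrand, 1991, Chapter 7).
- For independent centred $Y_i$ and $r\ge2$, $E|\sum Y_i|^r\le C_r\{(\sum EY_i^2)^{r/2}+\sum E|Y_i|^r\}$ (Rosenthal, 1970).
- If $Q$ is a square integrable function of $X_1,\dots,X_n$ and $Q^{(i)}$ does not depend on $X_i$, then $\operatorname{Var}Q\le\sum E(Q-Q^{(i)})^2$. This is the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

Assume (C1)–(C3) for the rest of this section. Let $\rho(z)=|\kappa(z)-(z-1)|$ and $R_n=\int\rho(z_n)\,dm$. Since $\kappa$ is convex for $A>1$ and concave for $A<1$, (3) gives
$$
\Psi_n(\theta^g)=\frac1n\sum_{i=1}^n\{\psi(X_i)-E\psi(X)\}+\operatorname{sgn}(A-1)\int\rho(z_n)\,\xi\,dm.\tag{4}
$$
For $A\le0$, let $\Lambda=1+|\kappa(\ell)|$ and let $\Omega_n$ be the event that $z_n\ge\ell$ everywhere. For $A>0$, let $\Lambda=1$ and let $\Omega_n$ be the sure event. Put $a=\max(A,1)$. On $\Omega_n$,
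$$
|\kappa(z_n)|\le C\big(|z_n-1|+|z_n-1|^a+\Lambda\,1\{z_n<1/2\}\big).\tag{5}
$$
Let $\Phi(t)=t^2$ for $|t|\le1$ and $\Phi(t)=|t|^a$ otherwise. For $A\ne1$, comparison at $z=0$, $1$ and $\infty$ shows that
$$
\rho(z)\asymp\Phi(z-1)+|\kappa(z)|\,1\{z<1/2\}.\tag{6}
$$
The last term may be omitted when $A>0$.

**Lemma 1.** *Almost surely, $\int|\kappa(z_n)|\,d\bar m\to0$ and $\int\Lambda\,1\{|z_n-1|>1/2\}\,d\bar m\to0$.*

**Proof.** By (C2) and (C3), $L(\cdot,X)$ has integrable norm in $L^a(\bar m)$, and its mean is $1$. Hence $z_n\to1$ in $L^a(\bar m)$ almost surely. In particular $\bar m\{|z_n-1|>1/2\}\to0$. Since $\Lambda$ is integrable, the second claim follows, and (5) then gives the first. $\square$

**Lemma 2.** *If $A\ne1$ and (T2)–(T4) hold, then $\sqrt nR_n\to0$ in probability.*

**Proof.** By (6) and (T4), it suffices to bound $\int\Phi(z_n-1)\,dm$. Write $L_i=L(x,X_i)$ and $\beta_n(x)=E\min(L_1^2/n,L_1)\le1$. By (T2),
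$$
\int\beta_n\,dm=\frac2n\int_0^ntH(t)\,dt+\int_n^\infty H(t)\,dt=o(n^{-1/2}).
$$
Decompose $z_n-1=\zeta+Z-EZ$, where $Z=n^{-1}\sum L_i1\{L_i>n\}$ and $\zeta$ is the centred average of the $L_i1\{L_i\le n\}$. Then
$$
\Phi(z_n-1)\le C\{\Phi(\zeta)+\Phi(EZ)+\Phi(Z)\}.
$$
Since $\Phi(t)\le t^2+|t|^{a+2}$, Rosenthal's inequality gives $E\Phi(\zeta)\le C\beta_n$. Also $\Phi(EZ)\le EZ\le\beta_n$. As $Z$ is either $0$ or greater than $1$, we have $\Phi(Z)=Z^a$. If $a=1$, this has mean at most $\beta_n$ and the proof is complete.

Let $A>1$, and let $N_i(x)$ count the indices $j\ne i$ with $L_j>n$. This variable is independent of $X_i$ and is binomial with mean at most $1$, so $E(1+N_i)^{A-1}\le C$. By Hölder's inequality,
$$
Z^A\le\sum_{i=1}^n(1+N_i)^{A-1}(L_i/n)^A1\{L_i>n\}.
$$
By (T3), the event that $\sqrt nD_n(X_i)\le1$ for all $i$ has probability tending to one. The expectation of $\sqrt n\int Z^A\,dm$ over this event is at most
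$$
Cn\,E\big[\sqrt nD_n(X)\,1\{\sqrt nD_n(X)\le1\}\big],
$$
which tends to zero by (T3). $\square$

**Lemma 3.** *If $A\ne1$, (T1) holds and $\sqrt nR_n\to0$ in probability, then (T2)–(T4) hold.*

**Proof.** Condition (T4) follows from (6). For (T2), put $\varphi(t)=\min(t^2,|t|)$ and $Q_n=\int\varphi(z_n-1)\,dm\le CR_n$. Since $|\varphi'(t)|\le2\min(1,|t|)$, removing the term $L(x,X_1)/n$ from $z_n$ changes $Q_n$ by at most $2Y_n/n$, where
$$
Y_n=\int L(x,X_1)\min\{1,\ |z_n-1|+L(x,X_1)/n\}\,dm.
$$
We have $Y_n\le\bar\psi(X_1)$. By the strong law at each $x$, Fubini's theorem and dominated convergence, $Y_n\to0$ almost surely. The Efron–Stein inequality and (T1) give $n\operatorname{Var}Q_n\le4EY_n^2\to0$. As $\sqrt nQ_n\to0$ in probability, it follows that $\sqrt nEQ_n\to0$.

If $L(x,X_i)>2n$ for some $i$, then $\varphi(z_n(x)-1)\ge1$. Since $nP\{L(x,X)>2n\}\le1/2$, this event has probability at least $\frac n2P\{L(x,X)>2n\}$. Thus $EQ_n\ge nH(2n)/2$, and (T2) follows because $H$ is monotone.

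If $A>1$, the inequality $\sum t_i^A\le(\sum t_i)^A$ for $t_i\ge0$ gives
$$
\sum_{i=1}^nD_n(X_i)\le\int z_n^A\,1\{z_n>2\}\,dm+2^A\sum_{i=1}^nm\{x:L(x,X_i)>n\}.
$$
The first term is at most $CR_n$, and the second has mean $2^AnH(n)=o(n^{-1/2})$. Hence $\sum_i\sqrt nD_n(X_i)\to0$ in probability, and so $(Ee^{-\sqrt nD_n(X)})^n\to1$. Therefore $nE(1-e^{-\sqrt nD_n(X)})\to0$, which is equivalent to (T3). $\square$

The next lemma is in the spirit of van der Vaart (1991), who deduces differentiability of a functional from the existence of regular estimators. Here we assume only tightness.

**Lemma 4.** *If $\sqrt n\Psi_n(\theta^g)=O_P(1)$, then $E|\psi(X)|^2<\infty$.*

**Proof.** Put $T(z)=\int\kappa(z)\xi\,dm$, so that $\Psi_n(\theta^g)=T(z_n)$. Choose $K$ such that $P(\sqrt n|T(z_n)|\le K)\ge0.99$ for all large $n$. We claim that
$$
|\operatorname{Cov}(b(X),\psi(X))|\le2K\tag{7}
$$
for every bounded $b\ge0$ with $\operatorname{Var}b(X)\le1$.

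Delete each $X_i$ independently with probability $b(X_i)/\sqrt n$. Let $N$ observations remain, and let $\delta(x)$ be the sum of $L(x,X_i)/n$ over the deleted indices. The version of $z_n$ computed from the remaining sample is $z'=(n/N)(z_n-\delta)$. Also $\sqrt n(n/N-1)\to Eb(X)$ in probability.

Given $N$, the remaining observations are i.i.d. with law $G'\propto(1-b/\sqrt n)G$. For large $n$ we have $\int(dG'/dG)^2\,dG\le1+2/n$. The Cauchy–Schwarz inequality then gives $(G')^N(F)\le e\,G^N(F)^{1/2}$ for every event $F$. So $\sqrt N|T(z')|\le K$ with probability at least $0.7$ for large $n$. If $A\le0$, the same bound shows that $z_n-\delta\ge\ell/2$ everywhere with probability tending to one. In that case we restrict all the following estimates to this event.

Put $\Delta=\sqrt n\{\kappa(z_n)-\kappa(z_n-\delta)\}$. Then
$$
0\le\Delta\le C\,(\Lambda+|\kappa(z_n)|)\,\sqrt n\,\delta/z_n.\tag{8}
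$$
For $\delta\le z_n/2$, this follows from the mean value theorem and $z^A=1+A\kappa(z)$. For $\delta>z_n/2$, it follows from $-\kappa(z_n-\delta)\le C\Lambda$.

Let $\tau(x)=E[b(X)L(x,X)]$, which is a bounded function. For each $x$, $\sqrt n\,\delta(x)\to\tau(x)$ in mean. Indeed, its expectation is $\tau(x)$, its variance is $O(n^{-1/2})$ if $L(x,\cdot)$ is bounded, and the general case follows by truncation. Consequently $\Delta(x)\to\tau(x)$ in probability.

By (8), the variable $|\Delta-\tau|\,1\{|z_n-1|\le1/2\}$ is at most $C\Lambda(1+\sqrt n\,\delta)$. Its mean therefore tends to zero for each $x$ and is at most $C\Lambda$. So its $m$-integral tends to zero in probability.

For the complementary set, note that $E(\sqrt n\,\delta\mid X_1,\dots,X_n)\le Cz_n$. By (8), the conditional mean of $\int|\Delta-\tau|\,1\{|z_n-1|>1/2\}\,dm$ is at most
$$
C\int(\Lambda+|\kappa(z_n)|)\,1\{|z_n-1|>1/2\}\,dm,
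$$
which tends to zero by Lemma 1. Together these bounds give
$$
\sqrt n\{T(z_n)-T(z_n-\delta)\}\to\int\tau\xi\,dm=E[b(X)\psi(X)]
$$
in probability. The identity $\kappa(rz)=r^A\kappa(z)+\kappa(r)$ with $r=n/N$ now yields
$$
\sqrt n\{T(z_n)-T(z')\}\to\operatorname{Cov}(b(X),\psi(X))
$$
in probability. Both $\sqrt n|T(z_n)|$ and $\sqrt N|T(z')|$ are at most $K$ with probability at least $0.69$. This proves (7).

Finally, let $Y$ be a coordinate of $\psi(X)$, and let $Y_t$ be $Y$ clipped to $[-t,t]$. Both $Y_t$ and $Y-Y_t$ are nondecreasing in $Y$. Applying (7) to a shifted and rescaled $Y_t$ gives
$$
\operatorname{Var}Y_t\le\operatorname{Cov}(Y_t,Y)\le2K(\operatorname{Var}Y_t)^{1/2}.
$$
Letting $t\to\infty$ gives $\operatorname{Var}Y\le4K^2$. $\square$

### 3.3 The Main Theorem

**Theorem 1.** *Assume (C1)–(C3).*

*(i) There is a ball $U_0$ about $\theta^g$ in which, almost surely for all large $n$, equation (2) has exactly one root $\hat\theta_n$. Moreover $\hat\theta_n\to\theta^g$ almost surely.*

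*(ii) If (T1)–(T4) hold, then, with $V=\operatorname{Var}\psi(X)$,*
$$
\sqrt n(\hat\theta_n-\theta^g)=\frac{J^{-1}}{\sqrt n}\sum_{i=1}^n\{\psi(X_i)-E\psi(X)\}+o_P(1)\ \xrightarrow{\mathcal D}\ N(0,J^{-1}VJ^{-T}).\tag{9}
$$

*(iii) If $\sqrt n(\hat\theta_n-\theta^g)=O_P(1)$, then $E|\psi(X)|^2<\infty$. For $A=1$, this moment condition is equivalent to (9).*

*(iv) Let $A\ne1$ and assume (P). If $\sqrt n(\hat\theta_n-\theta^g)$ converges in distribution to any law with mean zero, then (T1)–(T4) hold. In particular, (T1)–(T4) are necessary and sufficient for (9).*

**Proof.** (i) By (3), (C2) and Lemma 1, $\Psi_n\to\Psi$ and $\nabla\Psi_n\to\nabla\Psi$ uniformly on $U$, almost surely. Choose a closed ball $U_0$ on which $\|I+J^{-1}\nabla\Psi\|\le1/4$. Eventually the map $\theta\mapsto\theta+J^{-1}\Psi_n(\theta)$ is $1/2$-Lipschitz on $U_0$, and it moves the centre by $o(1)$. It therefore has a unique fixed point $\hat\theta_n$ in $U_0$, and
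$$
|\hat\theta_n-\theta^g|\le2|J^{-1}\Psi_n(\theta^g)|\to0.
$$
Integrating $\nabla\Psi_n$ along the segment from $\theta^g$ to $\hat\theta_n$ gives
$$
\hat\theta_n-\theta^g=J_n^{-1}\Psi_n(\theta^g),\qquad J_n\to J\ \text{almost surely}.\tag{10}
$$

(ii) Combine (4), (10), Lemma 2 and the central limit theorem.

(iii) The first claim follows from (10) and Lemma 4. For $A=1$ there is no remainder in (4).

(iv) By (P), $\bar\psi\le v^T\psi+C$, so (iii) gives (T1). On $\mathcal K$ the function $z_n$ is bounded and $E(z_n-1)^2\le C/n$. On $\Omega_n$, (6) gives $\rho(z_n)\le C\Lambda(z_n-1)^2$ on $\mathcal K$. Hence
$$
\int_{\mathcal K}\rho(z_n)\,dm=O_P(1/n).\tag{11}
$$
By (4),
$$
\sqrt n\,v^T\Psi_n(\theta^g)=N_n+\operatorname{sgn}(A-1)Y_n+o_P(1),
$$
where $N_n$ has a centred normal limit and
$$
Y_n=\sqrt n\int_{\mathcal K^c}\rho(z_n)\,v^T\xi\,dm\ \ge\ \sqrt n\int_{\mathcal K^c}\rho(z_n)\,dm\ \ge\ 0.
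$$
By (10), $\sqrt n\,v^T\Psi_n(\theta^g)$ also has a limit law with mean zero. Thus $(N_n,Y_n)$ is tight. In any subsequential limit $(N,Y)$, the variable $Y$ is nonnegative and is the difference of two variables with mean zero. So $Y=0$. With (11) we obtain $\sqrt nR_n\to0$ in probability, and Lemma 3 applies. $\square$

The conditions simplify for a bounded kernel. If $W\le M$, then $L\le M/q$ and $EL(x,X)^2\le M/q(x)$, a bound used by Basu and Lindsay (1994). Consequently
$$
E|z_n-1|\le\min\Big\{2,\Big(\frac M{nq}\Big)^{1/2}\Big\},\qquad P(z_n<1/2)\le\min\Big\{1,\frac{4M}{nq}\Big\}.\tag{12}
$$

**Corollary 1.** *Assume (C1)–(C3).*

*(a) Suppose that $W\le M$ and*
$$
\int q^{-1/2}\,dm<\infty.\tag{13}
$$
*Then (T1) and (T2) hold, and so does (T3) if $A\le3/2$. In particular, (9) holds if $0<A\le3/2$.*

*(b) Let $A>3/2$, assume (T2), and put $D(y)=\int_{q>0}W(x,y)^A|w(x)|\,dx$. Then (T3) is equivalent to*
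$$
t^{2/(2A-1)}P\{D(X)>t\}\to0\quad\text{as }t\to\infty.\tag{14}
$$

*(c) If $W\le M$, $A\ge1/2$ and $\int\omega<\infty$, then (9) holds with no tail condition on $G$. In this case (C3) and the finiteness of $\bar m$ are automatic.*

**Proof.** (a) Minkowski's inequality gives $\|\bar\psi\|_{L^2(G)}\le\int(M/q)^{1/2}\,dm$. The same quantity bounds $\iint L^{3/2}\,dm\,dG$, which gives (T2). If $1<A\le3/2$, then
$$
n^{3/2}ED_n(X)\le\iint L^{3/2}\,1\{L>n\}\,dm\,dG\to0.
$$

(b) The function $n^{-A}D-D_n$ is nonnegative, with mean at most $An^{-A}\int_0^nt^{A-1}H(t)\,dt=o(n^{-3/2})$. So (T3) says that $nE\min\{1,D(X)/t_n\}\to0$, where $t_n=n^{A-1/2}$. Now
$$
P\{D(X)>t\}\le E\min\{1,D(X)/t\}=\frac1t\int_0^tP\{D(X)>r\}\,dr.
$$
The equivalence follows because $n=t_n^{2/(2A-1)}$ and $2/(2A-1)<1$.

(c) Here $q\le M$, so $\bar m$ is finite and (13) holds. Also $\int W(x,y)^A\omega(x)\,dx$ is bounded in $y$, which gives (C3) and, for $A>3/2$, condition (14). $\square$

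**Remark 1.** For $0<A\le1$, Corollary 1(a) contains the theorem of Ghosh and Basu. Their (SB5), read with $g^*$ as in their proof, and (SB7) give
$$
\int q^{A-1/2}(|w|+\|\nabla w\|)\le C\int q^{1/2}p^\alpha(|u|+|u|^2+\|\nabla u\|)<\infty.
$$
Their (SB6) and (SB7) give an integrable bound for $q^A\nabla^2w_\theta$. Since $q\le M$, (C2) and (13) follow. Condition (C1) amounts to their (SB4) and the differentiation under the integral sign that they also use. Our $V$ is their $V_g^*$. Their displayed $J_g^*$ equals $AJ$, and should be divided by $A$ in the sandwich formula.

## 4 The Normal Model

From now on, $W(\cdot,y)$ is the $N(y,h^2)$ density. In this section $F_\theta=N(\mu,\sigma^2)$, with $\theta=(\mu,\sigma)$ and $\sigma>0$. Then $p_\theta$ is the $N(\mu,s^2)$ density, where $s^2=\sigma^2+h^2$. The scale score grows quadratically and the location score linearly, so (P) holds with $v=(0,2)^T$ and a compact interval $\mathcal K$. Define
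$$
\gamma(\theta)=A+\frac{Bh^2}{s^2}=\frac{A\sigma^2+(1+\alpha)h^2}{\sigma^2+h^2}.
$$

**Lemma 5.** *Let $B>0$.*

*(a) For every $G$, the function $\Psi$ is continuously differentiable on $\{\gamma>0\}$, and (C2) and (C3) hold near each point of this set with $\int\omega<\infty$.*

*(b) Let $\gamma(\theta_0)>0$. If $G$ is close enough to $F_{\theta_0}$ in total variation, then $S(q,p_\theta)$ has a unique global minimizer $\theta^g$, and (C1) holds there. Moreover $\theta^g\to\theta_0$ as $G\to F_{\theta_0}$.*

**Proof.** (a) Some bounded interval has positive $G$-measure. Hence $q\ge\underline q$, and almost surely $q_n\ge\underline q$ for large $n$, where
$$
\underline q(x)=c\exp\{-x^2/(2h^2)-C|x|\}.
$$
For any $\eta>0$ and a small enough ball, we may take
$$
\omega(x)=C\exp\{-(B/s^2-\eta)x^2/2\}.\tag{15}
$$
If $A\le0$, take $\ell=\underline q/q$, so that $\Lambda q^A\le C(1+x^2)\underline q^A$. If $A>0$, use $q\le M$. Since $B>0$ and $\gamma>0$, in both cases $\omega\Lambda q^A\le Ce^{-cx^2}$ for small $\eta$. A bound of the same form holds for the integrand of $\Psi$ and for its derivative.

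(b) As $G\to F_{\theta_0}$, we have $q\to p_{\theta_0}$ uniformly and in $L^1$, and $\underline q$ can be kept fixed. By dominated convergence, $S(q,p_{\theta_0})\to0$, and $\Psi$ converges in $C^1$ near $\theta_0$ to its version for $G=F_{\theta_0}$. That version vanishes at $\theta_0$, where $J=\int p^{1+\alpha}uu^T$ is positive definite. The contraction argument of Theorem 1(i) gives a root $\theta^g\to\theta_0$, in a fixed ball on which $S(q,p_\theta)$ has positive definite Hessian.

It remains to exclude better values of $\theta$ outside this ball. We can write $S(q,p)=\int q^{1+\alpha}\chi(p/q)$, where $\chi(1)=0$ and $\chi'(r)=(1+\alpha)r^{B-1}\kappa(r)$. So $\chi$ strictly decreases up to $1$ and strictly increases afterwards. Suppose that $S(q,p_\theta)\to0$ along a sequence of pairs $(G,\theta)$ with $G\to F_{\theta_0}$. Along a subsequence $p_\theta\to p_{\theta_0}$ almost everywhere, which forces $\theta\to\theta_0$. Thus every $\theta$ with $S(q,p_\theta)\le S(q,p_{\theta_0})$ eventually lies in the ball. $\square$

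**Theorem 2.**

*(i) Let $G=F_{\theta_0}$. If $\gamma(\theta_0)>0$, then (9) holds with $\theta^g=\theta_0$ and a nonsingular covariance matrix. If $\gamma(\theta_0)\le0$, then no sequence $\theta_n$ of roots of (2) gives $\sqrt n(\theta_n-\theta_0)$ a nonsingular centred normal limit.*

*(ii) Let $B>0$ and let $G$ be any distribution. Let $\theta^g$ be a root of $\Psi$ with $\gamma=\gamma(\theta^g)>0$ and $J$ nonsingular. If $\gamma\ge1/2$, then (9) holds. If $\gamma<1/2$, then $\hat\theta_n-\theta^g=o_P(n^{-\gamma})$.*

*(iii) Let $0<\gamma(\theta_0)<1/2$. Every total variation neighbourhood of $F_{\theta_0}$ contains a distribution $G$ with a positive density whose best fitting parameter satisfies (C1)–(C3) and $\gamma(\theta^g)<1/2$, and for which, along a subsequence,*
$$
n^t|\hat\theta_n-\theta^g|\to\infty\quad\text{in probability for every }t>\gamma(\theta^g).
$$

**Proof of (i).** We may take $\mu_0=0$. Suppose first that $\gamma(\theta_0)\le0$. Then $A<0$, and $\gamma(\theta)<0$ whenever $\sigma>\sigma_0$. For every sample,
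$$
q_n^Ap_\theta^B=\exp\{-\gamma(\theta)x^2/(2h^2)+O(|x|)\}\qquad\text{as }|x|\to\infty.
$$
So the integral in (2) diverges for $\sigma>\sigma_0$. Every root has $\sigma\le\sigma_0$, which excludes a nonsingular centred normal limit.

Now let $\gamma(\theta_0)>0$, and write $\sigma=\sigma_0$. Here $q=p$ and $m(dx)=p^{1+\alpha}|u|\,dx$. Conditions (C1), (C2) and (13) hold, with $\omega$ as in (15). The function $\psi$ is the Gaussian convolution of $p^\alpha u$. This convolution is injective, so no nontrivial linear combination of the components of $\psi$ is constant, and $V$ is nonsingular. Corollary 1(a) settles the case $0<A\le1$.

*The case $A>1$.* We claim that
$$
\int W(x,y)^A\omega(x)\,dx\le C\exp\{(A-1)y^2/(2\sigma^2)\}.
$$
For $B>0$ the left side is bounded. For $B\le0$ it equals $C\exp(c_\eta y^2/2)$, where, as $\eta\to0$,
$$
c_\eta\to\frac{A|B|}{A\sigma^2+(1+\alpha)h^2}<\frac{A-1}{\sigma^2}.
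$$
The inequality holds because $|B|\le A-1$. This proves the claim. Evaluated at $y=X$, the integral therefore has finite moments of every order below $1/(A-1)$. These include $1/A$ and $2/(2A-1)$, so (C3) and (14) hold, and Corollary 1 gives (T1)–(T3).

*The case $A\le0$.* By Lemma 5(a) and Corollary 1(a), only (T4) remains. Put $r_n=\sigma(\tfrac32\log n)^{1/2}$. Every interval $[j,j+1]$, $j\in\mathbb Z$, that meets $[-r_n,r_n]$ has probability at least $n^{-3/4-o(1)}$. By Chebyshev's inequality and a union bound, with probability tending to one each of these intervals contains at least half its expected number of observations. On this event,
$$
q_n(x)\ge c\,e^{-C(|x|+|y|)}f_{\theta_0}(y)W(x,y)\qquad\text{for all }x\text{ and all }|y|\le r_n.
$$
Take $y$ to be the point of $[-r_n,r_n]$ nearest to $\sigma^2x/s^2$, and put $x_n=s^2r_n/\sigma^2$. Completing the square gives
$$
z_n(x)\ge c\exp\Big\{-C|x|-\frac{\sigma^2}{2s^2h^2}(|x|-x_n)_+^2\Big\}.
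$$
Since $\gamma(\theta_0)>0$, we can choose $A'>|A|$ with $A'\sigma^2<(1+\alpha)h^2$. Then $|\kappa(z)|\le Cz^{-A'}$ for $z\le1$.

For $|x|=x_n+t$ with $t>0$, we have $x^2\ge x_n^2+t^2$. This region therefore contributes to the integral in (T4) at most
$$
C\exp\Big\{Cx_n-\frac{(1+\alpha)x_n^2}{2s^2}\Big\}\int_0^\infty e^{Ct-ct^2}\,dt\le n^{-3/4+o(1)}.
$$
For $|x|\le x_n$ we have $z_n^{-A'}\le n^{o(1)}$, while (12) gives
$$
E\,m\{z_n<1/2\}\le Cn^{-3/4}\int p^{1/4+\alpha}|u|.
$$
Both contributions are $o_P(n^{-1/2})$, which proves (T4).

**Proof of (ii).** If $A\ge1/2$, apply Lemma 5(a) and Corollary 1(c). Let $A<1/2$, and translate so that $\mu^g=0$. If $G$ is the point mass at $0$, then $\hat\theta_n=\theta^g$ and the claim is trivial.

Otherwise $G$ gives positive mass to both open half-lines. Indeed, if it were carried by $[0,\infty)$, then $q(x)>q(-x)$ for $x>0$. Since $p$ is even and $\kappa$ is strictly increasing, the first coordinate of $\Psi(\theta^g)$ would be positive. The other half-line is symmetric.

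We may therefore improve the minorant in Lemma 5 to
$$
\underline q(x)=c\exp\{-x^2/(2h^2)+\delta|x|\}\qquad\text{for some }\delta>0.
$$
Put $t=\min(\gamma,1/2)$, which exceeds $A$. Then
$$
\int\Lambda q^{-t}\,dm\le C\int(1+x^2)^2\exp\Big\{-\frac{(\gamma-t)x^2}{2h^2}-(t-A)\delta|x|\Big\}\,dx<\infty.
$$
By (12), $n^tP(z_n<1/2)$ is at most $Cq^{-t}$ and tends to zero for each $x$. Hence
$$
\int\Lambda\,1\{z_n<1/2\}\,dm=o_P(n^{-t}).
$$
If $t=1/2$, we have obtained (13) and (T4), so (9) holds. If $t=\gamma<1/2$, the same dominated convergence argument applies to $n^tE|z_n-1|$. Then (5) gives $\Psi_n(\theta^g)=o_P(n^{-\gamma})$, and (10) completes the proof.

**Proof of (iii).** We use widely separated small masses. Such distributions were used for smoothed empirical measures by Goldfeld et al. (2020) and by Block et al. (2022).

The hypothesis implies $A<1/2$ and $B>0$. Put $y_k=2^{2^k}$, $I_k=[y_k,y_k+1]$ and $b_k=y_k^{2/3}$. Define probabilities
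$$
\pi_k\propto\exp\{-y_k^2/(2h^2)+y_k^{7/4}\}.
$$
Let $G_0$ have density proportional to $f_{\theta_0}(y)e^{-\epsilon y^4}$, and put
$$
G=(1-\epsilon)G_0+\epsilon\sum_k\pi_k\,\mathrm{Unif}(I_k).
$$
Then $G\to F_{\theta_0}$ in total variation as $\epsilon\to0$. Fix $\epsilon$ so small that Lemma 5 applies and $\gamma=\gamma(\theta^g)\in(0,1/2)$.

As $k\to\infty$, we have $G\{|y|>b_k\}=O(\pi_k)$. For $x\in I_k$ and $|y|\le b_k$,
$$
W(x,y)\le C\exp\{-y_k^2/(2h^2)+y_k^{5/3}/h^2\}=o(\pi_k).
$$
Hence $q\asymp\pi_k$ on $I_k$. Take $n=\lfloor1/(k\pi_k)\rfloor$, so that $\log n\sim y_k^2/(2h^2)$. With probability tending to one, all observations lie in $[-b_k,b_k]$. On this event $z_n\le1/2$ on $I_k$, and
$$
\int_{I_k}\rho(z_n)\,dm\ge c\,m(I_k)=n^{-\gamma+o(1)}.
$$

To bound the linear term in (4), use the minorant from Lemma 5:
$$
\bar\psi(y)\le C\int\exp\{-\gamma x^2/(2h^2)+C(1+|y|)|x|\}\,dx\le Ce^{Cy^2}.
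$$
This is $n^{o(1)}$ for $|y|\le b_k$. By (P), $\psi_+=v^T\psi+C$ is nonnegative for some $C$. On the same event, the centred average of the $\psi_+(X_i)$ is at most the centred average of the $\psi_+(X_i)1\{|X_i|\le b_k\}$. The latter is $O_P(n^{-1/2+o(1)})$. So (4), (P) and (11) give
$$
v^T\Psi_n(\theta^g)\le O_P(n^{-1/2+o(1)})-n^{-\gamma+o(1)}.
$$
Since $\gamma<1/2$, the result follows from (10). $\square$

## 5 The Student Model

Let $F_\theta$ be the $t_\nu$ distribution with location $\mu$, scale $\sigma$ and known $\nu>0$. We keep the Gaussian kernel.

**Theorem 3.** *Let $G=F_{\theta_0}$, $0<A<(1+\nu)(1+\alpha)$ and $A\ne1$. Then $\hat\theta_n\to\theta_0$ almost surely. If*
$$
(1+\nu)(1+2\alpha)>\max(2,\,2A-1),\tag{16}
$$
*then (9) holds. Otherwise $\sqrt n(\hat\theta_n-\theta_0)$ has no limit law with mean zero.*

**Proof.** Uniformly for $\theta$ near $\theta_0$, we have $p_\theta(x)\asymp(1+|x|)^{-1-\nu}$. Each $\theta$-derivative of $f_\theta$ is bounded in absolute value by a multiple of $f_\theta$. Smoothing preserves this property, so $u_\theta$ and its derivatives are bounded. The two components of $u$ are nonzero and are respectively odd and even about $\mu_0$, so $J$ is positive definite. Thus (C1) and (C2) hold with $\omega=Cp^B$. Moreover,
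$$
\int W(x,y)^Ap(x)^B\,dx\asymp(1+|y|)^{-(1+\nu)B}.
$$
Hence (C3) holds if $-(1+\nu)B/A<\nu$, which is the assumed upper bound on $A$.

The score $u(x)$ is the mean of the unsmoothed score under the law $L(x,y)G(dy)$. As $|x|\to\infty$, this law gives vanishing mass to bounded sets. The unsmoothed score is bounded and tends to $(0,\nu/\sigma_0)^T$ at infinity, so $u$ has the same limit. Therefore (P) holds. By Theorem 1, it remains to show that (T1)–(T3) are equivalent to (16).

If $(1+\nu)(1+2\alpha)>2$, then (13) holds, and hence so do (T1) and (T2). Conversely, $L(x,y)>t$ when $|x-y|\le1$ and $|x|>Ct^{1/(1+\nu)}$. For large $t$ this gives
$$
H(t)\ge c\int_{|x|>Ct^{1/(1+\nu)}}p^{2+\alpha}\asymp t^{-2-\alpha+1/(1+\nu)}.
$$
So (T2) forces $(1+\nu)(1+2\alpha)>2$. By Corollary 1(a), this settles the case $A\le3/2$.

For $A>3/2$ we use Corollary 1(b), with $D(y)\asymp|y|^{-(1+\nu)B}$ for large $|y|$. If $B\ge0$, then (14) and $(1+\nu)(1+2\alpha)>2A-1$ both hold. If $B<0$, then $P\{D(X)>t\}\asymp t^{-\nu/((1+\nu)|B|)}$. So (14) is equivalent to
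$$
\nu(2A-1)>2(1+\nu)(A-1-\alpha),
$$
which rearranges to $(1+\nu)(1+2\alpha)>2A-1$. $\square$

**Remark 2.** Take $\alpha=0$, any $\lambda>1/2$, and $\nu=2\lambda$. Assumptions (SB1)–(SB7) of Ghosh and Basu hold: the model is smooth and identifiable, $J$ is positive definite, $\int p^{1/2}<\infty$, and the density ratios, the score and its derivatives are bounded. However, (16) fails. By Theorem 1(i), every consistent sequence of roots equals $\hat\theta_n$ with probability tending to one. So no such sequence has the normal limit asserted in their theorem. The minimum Pearson chi-square estimator in the $t_2$ model is one example. The missing hypothesis is (14).

## 6 Choice of the Tuning Parameters

At the model, the covariance in (9) does not depend on $\lambda$. The range in which (9) is valid does.

**Corollary 2.** *In the normal model, (9) holds at the best fitting parameter for every $G$ in some total variation neighbourhood of $F_{\theta_0}$ if and only if $B>0$ and $\gamma(\theta_0)>1/2$. This is so for every $\theta_0$ if and only if $1/2\le A<1+\alpha$.*

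**Proof.** Sufficiency follows from Lemma 5 and Theorem 2(ii). If $B\le0$, contaminate $F_{\theta_0}$ by masses proportional to $\epsilon k^{-2}$ at the points $2^k$. Then $\int q^A|w_\theta|=\infty$ for every $\theta$, so $\Psi$ is not defined. If $\gamma(\theta_0)\le0$, use Theorem 2(i). If $0<\gamma(\theta_0)\le1/2$, use Theorem 2(iii) at a slightly larger value of $\sigma$. Finally, when $B>0$, $\gamma$ decreases strictly to $A$ as $\sigma\to\infty$. $\square$

For $0\le\alpha<1$, the last range is
$$
-\frac1{2(1-\alpha)}\le\lambda<\frac{\alpha}{1-\alpha}.
$$
It contains the values $0.1\le\alpha\le0.25$ and $-0.5\le\lambda\le-0.3$ that Ghosh and Basu recommend on empirical grounds. The Hellinger distance lies on its lower boundary.

## 7 Concluding Remarks

For $A>0$ and under the sign condition (P), the deterministic conditions (T1)–(T3) decide whether the smoothed estimator is asymptotically normal; for $A=1$, finite variance alone decides it. Three limits of the results should be noted.

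- Without (P), the only condition we have shown to be necessary is the finiteness of $V$.
- For $A\le0$, condition (T4) is a statement about the sample. We have reduced it to explicit inequalities only in the normal model.
- As in the theorem of Ghosh and Basu, the kernel does not change with $n$.
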